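# Exact Fully Sequential Selection Without Reordering in Parallel Computing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When replication times depend on simulation outputs, the observations returned by parallel processors are generally not i.i.d. in their order of return. The standard remedies are to buffer and reorder them, to synchronize in batches, or to settle for asymptotic validity. We show that none of these is necessary when the $m$ processors are identical, communication time is negligible, and alternatives are sampled at random. If the processors start in equilibrium, the observations are exactly i.i.d. in completion order. We give a procedure that creates and maintains such an equilibrium without knowing any distribution, by discarding some replications and delaying some reports. It uses no buffer and reproduces the single-processor law of any elimination rule that samples the survivors uniformly at random. With finite mean replication times, its expected makespan exceeds that of perfect speedup by at most a logarithmic multiple of the expected longest replication time. For normal outputs, this gives a fully sequential selection procedure with a finite-sample guarantee. For one alternative the multiple is an absolute constant. In that case we also prove that, for every unbounded replication time with finite mean, no fixed finite buffer can reduce the order of the excess as the sample size grows.

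*Keywords:* fully sequential procedures; parallel computing; completion-time bias; time reversal; finite-sample validity.

## 1. Introduction

In many simulation studies, the time needed to compute an observation says something about its value. A congested service system generates more events than a quiet one, and a reliable machine takes longer to simulate to failure than an unreliable one. On one processor this is harmless. On several processors, short replications overtake long ones, so the *output sequence* of observations differs from the *input sequence* in which they were started. A fully sequential ranking-and-selection (R&S) procedure, which may eliminate an alternative after any observation, then receives biased and dependent data.

Luo et al. (2015) identified this as the main obstacle to parallel R&S. They also showed that eliminations create further dependence, and they offered two remedies. Vector filling (VF) restores the input order. It is exact, but one slow replication forces all later ones into a buffer, and their implementation ran out of memory on some problems. Asymptotic parallel selection (APS) uses observations as they return and keeps only running sums. Its guarantee holds only as the indifference-zone parameter tends to zero.

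*This paper shows that exactness and the absence of a buffer can be achieved together, and determines the order of the time this costs for a single stream of replications.*

The starting point is that overtaking does not by itself destroy the i.i.d. property. A group of busy processors in equilibrium looks the same when time is reversed, and reversal exchanges starts with completions. The replications are i.i.d. in order of start, so they are i.i.d. in order of completion as well. With randomly chosen alternatives, the bias comes only from the way the processors are started.

Three difficulties stand between this fact and a procedure. The equilibrium depends on an unknown, possibly unbounded, replication-time distribution. Every elimination changes it. Finally, a processor cannot simply rejoin the others when it is ready, because the wall-clock time carries information about the replications in progress. We handle these difficulties by an adaptive cap on replication times, by thinning the replications in progress, and by a clock computed from reported observations only.

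Three lines of work are relevant. The first is parallel R&S, reviewed by Hong et al. (2021). Ni et al. (2013) restore the input order, as VF does. Ni et al. (2017) obtain a good-selection guarantee by screening on ordered batches. Zhong and Hong (2022) reduce communication through knockout tournaments, and Avci et al. (2023) parallelize adaptive allocation rules by caching and credit. Procedures that work with batch sums can be exact with little memory, but they do not act on each observation in turn.

The second line concerns bias caused by random computing times. Heidelberger (1988) and Glynn and Heidelberger (1991) analyze mean estimators under parallel stopping rules, and Wang et al. (2024) compare the completion times of biased and unbiased estimators. Murray et al. (2021) remove length bias from interrupted Markov chain samplers by discarding the chain that is in progress. Our target is the joint law of an entire adaptively stopped sequence.

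The third line is queueing theory. Resequencing buffers are studied by Baccelli et al. (1984). Our Theorem 1 belongs with the output theorems of Burke (1956) and Mirasol (1963), and it uses time reversal as in Kelly (1979). The stationary state in that theorem is classical (see, e.g., Vaucher 1977). We have not found the statement about the output sequence in the literature, although its proof is elementary. We also borrow from Asmussen et al. (1992) the use of rejection to sample a stationary state when cycle lengths are bounded.

We make three contributions. First, we prove that the output sequence is exactly i.i.d. in equilibrium (§2). Second, we construct a distribution-free, bufferless procedure that is exact from the first observation, even under eliminations, and we bound its makespan (§3). This yields a finite-sample counterpart of APS for normal outputs (§4). Third, for one alternative with unbounded replication times, we prove a lower bound of matching order for all schemes with a fixed finite buffer (§5). Section 6 concludes.

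## 2. The Output Sequence in Equilibrium

### 2.1. The Model

There are $k\ge1$ alternatives and $m\ge2$ identical processors. A replication of alternative $i$ produces an output $X$ after a time $\Gamma\in(0,\infty)$. The pair $(X,\Gamma)$ has an arbitrary joint law $P_i$, with expectation operator $\mathbb E_i$. Different replications are independent, and until a replication finishes only its elapsed time is known. As in Luo et al. (2015), communication and the master's computations take no time.

A *job* is a triple $J=(i,X,\Gamma)$, and $i$ is its *label*. For a nonzero vector $w\in[0,\infty)^k$, write $|w|=\sum_iw_i$. Let $P_w$ be the law of a job whose label is $i$ with probability $w_i/|w|$ and whose pair $(X,\Gamma)$ is then drawn from $P_i$.

A *sequential rule* operates on one processor as follows. At step $t$ it computes weights $w^t$ from $J_1,\dots,J_{t-1}$ and an independent random seed, and it observes $J_t\sim P_{w^t}$. It stops after an almost surely finite number $N\ge1$ of steps. We require
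$$w^{t+1}\le w^t\quad\text{componentwise}.$$
An *elimination rule* gives weight 1 to each surviving alternative and weight 0 to the others. Any rule with strictly positive sampling probabilities also meets the requirement after its weights are rescaled. Define
$$W=\sum_{t=1}^N\Gamma_t,\qquad M=\max_{t\le N}\Gamma_t .$$
Thus $W$ is the makespan on one processor.

A parallel *scheme* starts replications, may discard them whether or not they have finished, and *reports* finished ones to the rule, each at most once. It is *exact* if its reports $(J_1,\dots,J_N)$ have the same joint law as on one processor. Its makespan $T$ is the time of the last report. Every reported replication must be run in full, so every exact scheme satisfies
$$\mathbb E T\ge\max\{\mathbb EW/m,\ \mathbb EM\}.\tag{1}$$

A replication is *outstanding* from its start until it is reported or discarded. A scheme has *buffer $B$* if at most $m+B$ replications are ever outstanding. It is *bufferless* if $B=0$.

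### 2.2. The Buffer Needed by Vector Filling

Take $k=1$ and $N=n$. Write $T_n$ and $M_n$ for $T$ and $M$, and let $\gamma=\mathbb E\Gamma<\infty$. With an unlimited buffer, the list-scheduling bound of Graham (1966) gives $\mathbb ET_n\le n\gamma/m+\mathbb EM_n$ for VF.

Now give VF a buffer $B$, and put $b=m+B$. Replication $l+b$ cannot start before replication $l$ is reported. If the input sequence is cut into blocks of length $b$, no replication in block $j+2$ starts until all of block $j$ has finished. Hence
$$\mathbb ET_n\ge\lfloor n/(2b)\rfloor\,\mathbb EM_b .\tag{2}$$

A long-run speedup proportional to $m$ therefore requires $b/\mathbb EM_b$ to be at least of order $m$. For exponential times, the buffer must be at least of order $m\log m$. For Pareto times with index $\theta>1$, it must be at least of order $m^{\theta/(\theta-1)}$. Without a buffer, the long-run speedup of VF is $o(m)$ whenever $\Gamma$ is unbounded.

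### 2.3. An Output Theorem

Let $P$ be a law of jobs, and give each job a duration $c(J)>0$ with $\mathbb Ec(J)<\infty$. A *token* is a pair $(J,r)$ with $0<r<c(J)$, where $r$ is the time remaining until the job falls due. The *equilibrium law* of a token is
$$\pi(dJ,dr)=\frac{P(dJ)\,\mathbf 1\{0<r<c(J)\}\,dr}{\mathbb Ec(J)} .\tag{3}$$

Suppose that slots $1,\dots,d$ hold tokens $(J_j,r_j)$, and that a new job $J_0$ starts with $r_0=c(J_0)$. Let $u$ be the index of the smallest of $r_0,\dots,r_d$, and let $h=r_u$. After time $h$, the job $J_0'=J_u$ falls due. If $u\ne0$, the new job takes over slot $u$. The slots then hold
$$(J_j',r_j')=\begin{cases}(J_0,\ r_0-h),&j=u,\\ (J_j,\ r_j-h),&j\ne u,\end{cases}\qquad j=1,\dots,d .$$

**Lemma 1 (One-Step Invariance).** *If $J_0\sim P$ is independent of the tokens and the tokens are i.i.d. with law $\pi$, then the same is true of $J_0'$ and the new tokens.*

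*Proof.* The law of $(J_0,\dots,J_d,r_1,\dots,r_d)$ is a constant multiple of $P^{\otimes(d+1)}\otimes\mathrm{Leb}$, restricted to
$$\Omega=\{0<r_j<c(J_j),\ j=1,\dots,d\}.$$
For a point of $\Omega$, define ages $e_0=c(J_0)$ and $e_j=c(J_j)-r_j$ for $j\ge1$. Let $\Omega_u$ be the set where $r_u$ is the strict minimum of $r_0,\dots,r_d$. Let $\Omega^u$ be the set where $e_u$ is the strict minimum of $e_0,\dots,e_d$. Each family partitions $\Omega$ up to a null set.

On $\Omega_u$, the new ages satisfy $e_u'=h$ and $e_j'=e_j+h>h$ for $j\notin\{0,u\}$. If $u\ne0$, then also $e_0'=c(J_u)>h$. The image therefore lies in $\Omega^u$.

Conversely, take a point of $\Omega^u$ and put $h=e_u'$. Set $r_j=r_j'+h$ for $j\notin\{0,u\}$. If $u\ne0$, exchange jobs $0$ and $u$ and set $r_u=h$. Because $h$ is the strictly smallest age, the resulting point lies in $\Omega_u$, and it is the unique preimage.

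For fixed jobs, this bijection from $\Omega_u$ to $\Omega^u$ is affine in $(r_1,\dots,r_d)$ with determinant $\pm1$. It also permutes the job coordinates, which preserves $P^{\otimes(d+1)}$. It therefore preserves measure. Summing over $u$ proves the lemma. ∎

**Theorem 1.** *Suppose that every processor, on completing a job, immediately starts an independent job with law $P_w$, where $w$ is fixed and $\mathbb E\Gamma<\infty$. Let $Y_1,Y_2,\dots$ be the jobs in completion order.*

*(a) Suppose that one processor starts a new job at time 0 and the others start with independent tokens from (3), with $P=P_w$ and $c(J)=\Gamma$. Then $Y_1,Y_2,\dots$ are i.i.d. with law $P_w$.*

*(b) Suppose that all processors start new jobs at time 0 and that $\Gamma$ has a density. Then $(Y_l)$ can be coupled with an i.i.d. $P_w$ sequence so that, almost surely, the two agree for all sufficiently large $l$.*

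*Proof.* Part (a) follows by applying Lemma 1 repeatedly with $d=m-1$.

For part (b), the completion times of each processor form a random walk. Two random walks with the same absolutely continuous step law and arbitrary initial laws can be coupled so that their $n$th positions agree for all large $n$ (Thorisson 2000, Chapter 3). Couple each processor in this way with its counterpart in (a). Attach labels and outputs from their conditional law given $\Gamma$, using the same ones in both systems after coupling. Once all $m$ walks have coupled, the two systems have made equally many completions and have identical later completions. ∎

As an illustration, let $m=2$ and let $X=\Gamma$ be exponential with mean 1. Under the usual start, the first output has mean $1/2$ (Heidelberger 1988). Under the start in (a), its density is
$$e^{-2y}+e^{-y}(1-e^{-y})=e^{-y}.$$
For exponential times, Luo et al. (2015, §2.3) showed that the marginal laws converge and that distant outputs become independent. Part (b) gives the full joint statement for every density with finite mean.

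## 3. The Equilibrium Dispatch Procedure

To sample tokens without knowing the $P_i$, we cap durations at a level $L$. Let $\pi_{v,L}$ be the law (3) with $P=P_v$ and $c(J)=\min\{\Gamma,L\}$. Define
$$G_L(v)=\sum_i v_i\,\mathbb E_i\min\{\Gamma,L\}.$$

After each report, one processor is *free* and the other $m-1$ occupy *slots*. Each slot is either *active* or *waiting* and has a reference weight vector $v$. The *pool* consists of all processors except those in waiting slots. We write $w$ for the weights that the rule specifies for its next observation. Two operations are applied to slots.

**Prepare.** Mark the slot as waiting and set $v=w$. Its processor runs independent trial jobs from $P_v$, one at a time. Each trial is observed for time $c=\min\{\Gamma,L\}$ and is then accepted with probability $c/L$. Rejected trials are discarded. The first accepted job stays on the processor and continues to run if it is unfinished. Its token is completed by drawing $r$ uniformly from $(0,c)$, and this timer does not run while the slot is waiting. Let $D$ be the total time of the rejected trials, and put $K=1+\lceil D/L\rceil$.

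**Check.** If the slot's job has label $i$, it passes with probability $w_i/v_i$, and we set $v=w$. If it fails, discard the job and prepare the slot again.

**Procedure 1 (Equilibrium Dispatch (ED) Procedure).**

*Step 0. Setup.* Run one job from $P_{w^1}$ and report it. Set $L=2\Gamma_1$. After this and every later report, update $w$, and terminate if the rule stops.

*Step 1. New Epoch.* Discard all outstanding replications and prepare all $m-1$ slots. Open a *period*.

*Step 2. Dispatch.* The free processor starts a job from $P_w$. This job falls due when it finishes or reaches age $L$, whichever comes first. Wait until some job in the pool falls due. If that job occupies a slot, the newly started job and its processor take over the slot. Let the due job finish if necessary, report it, and make its processor the free one. If its replication time satisfies $\Gamma>L$, set $L=2\Gamma$ and go to Step 1.

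*Step 3. Thinning.* Check every active slot.

*Step 4. Admission.* Let $p$ be the size of the pool when the current period opened.

(a) If the replication times reported in this period total at least $2pL$, close the period as *full*. Then check each waiting slot for which $K$ full periods have opened and closed since its preparation began. A slot that passes becomes active, and its job falls due $r$ time units later.

(b) Otherwise, if the pool size is at most $p/2$, close the period as *short*.

If the period was closed, open a new one. Go to Step 2.

**Remark 1.** Each processor holds at most one outstanding replication, so ED is bufferless. A job started in Step 2 is either discarded or reported at the instant it finishes. Only prepared jobs are delayed. The procedure uses no information about the $P_i$ and has no tuning parameters.

When all mean replication times are finite, define
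$$\rho=\sup_{L>0}\max_{i,j}\frac{\mathbb E_i\min\{\Gamma,L\}}{\mathbb E_j\min\{\Gamma,L\}},\qquad H=\log\rho+\log\frac{|w^1|}{|w^N|}.$$
Each ratio in the definition of $\rho$ is continuous in $L$ and has finite limits at $0$ and $\infty$, so $\rho<\infty$. If all alternatives have the same replication-time law, then $\rho=1$.

**Theorem 2.** *The ED procedure is exact for all $P_1,\dots,P_k$ and every sequential rule as defined in §2.1. If the mean replication times are finite, then*
$$\mathbb ET\le\frac{\mathbb EW}{m}+200\,\mathbb E[(1+H)M].\tag{4}$$
*In particular, every elimination rule satisfies*
$$\mathbb ET\le\frac{\mathbb EW}{m}+200\,\bigl(1+\log(k\rho)\bigr)\,\mathbb EM,\tag{5}$$
*and $n$ observations of a single alternative take expected time at most $n\gamma/m+200\,\mathbb EM_n$.*

The next two subsections prove Theorem 2.

### 3.1. Exactness

**Lemma 2 (Preparation and Checking).**

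*(a) A preparation delivers, within time $KL$, a token that has law $\pi_{v,L}$ and is independent of $K$. Moreover, $\mathbb EK\le3$.*

*(b) If $w\le v$, a token with law $\pi_{v,L}$ passes a check with probability $G_L(w)/G_L(v)$. Given that it passes, its law is $\pi_{w,L}$.*

*Proof.* (a) The accepted job has law proportional to $c(J)P_v(dJ)$ and is independent of the rejected trials. Adding a uniform $r$ gives (3). The time used is at most $D+L\le KL$. The number of trials has mean $L/\mathbb Ec$, so by Wald's identity their total observed time has mean $L$. Hence $\mathbb ED\le L$ and $\mathbb EK\le3$.

(b) The law $\pi_{v,L}$ is $v_iP_i(dX,d\Gamma)\mathbf 1\{0<r<c\}\,dr/G_L(v)$. Multiply by $w_i/v_i$ and normalize. ∎

We measure a period from its opening until the last time at which a job falls due in it. The final period of an epoch counts as neither full nor short.

**Lemma 3 (Length of a Period).** *A full period lasts at least $L$. Every period lasts at most $8L$.*

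*Proof.* No processor enters the pool during a period, so at most $p$ processors report in it.

Consider a full period of length $x$. The first report of each processor has $\Gamma\le L$. Its later reports concern jobs that were run entirely within the period. Thus $2pL\le pL+px$, and $x\ge L$.

Now consider any period. The pool has more than $p/2$ processors throughout, and each is counting down the duration of some job. The jobs that fall due in the period have total duration at most $2pL+L$. Each processor counts down at most one other job, which either fails a check or is pending at the end. The total pool time is therefore at most $3pL+L\le4pL$, so the period lasts at most $8L$. ∎

Lemma 3 shows that Step 4 can be carried out. Suppose that $j$ full periods have opened and closed since a preparation began. Then at least $jL$ time units have passed. If $K\le j$, the preparation has ended and $K$ is known. If it has not ended, then $K>j$. So admission never requires a wait. In Step 2, a job can be unfinished when it falls due only if $\Gamma>L$.

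*Proof of exactness in Theorem 2.* Give each preparation its own independent sequence of trials. Its token and its value of $K$ are then defined from the moment it begins.

Define the *record* to consist of the rule's seed, the reports so far, and, for each slot, the values of $K$ and the pass-or-fail outcomes of checks so far. The record does not include the wall-clock time, the labels of unreported jobs, or the slot from which a report came. It determines $w$, $L$, the status and reference weights of every slot, and the opening and closing of periods. It therefore determines which slots are checked and when.

We claim that the following holds at every entry to Step 2.

> Given the record, the $m-1$ tokens are independent. A slot with reference weights $v$ has token law $\pi_{v,L}$, and $v=w$ for every active slot.

After Step 1, the claim follows from Lemma 2(a).

Suppose that it holds at an entry to Step 2. Apply Lemma 1, conditionally on the record, to the new job and the active slots. The reported job has law $P_w$. It is independent of the updated active tokens, which are again i.i.d. with law $\pi_{w,L}$. The waiting tokens are unchanged and independent of all these. Adding the report to the record therefore leaves the conditional law of the tokens unchanged. The cap affects only the time at which a job falls due, so this statement concerns the complete, uncapped triple $(i,X,\Gamma)$.

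If $\Gamma>L$, Step 1 restores the claim. Otherwise, Steps 3 and 4 check slots chosen by the record, against the updated weights. By Lemma 2(b), a token that passes has the equilibrium law for these weights. By Lemma 2(a), a token that fails is replaced by an independent token with that law, and recording its $K$ reveals nothing about it. Each check concerns one slot, so conditional independence is preserved. This proves the claim.

Consequently, report $t$ has conditional law $P_{w^t}$ given the seed and the earlier reports. This is the single-processor law. ∎

### 3.2. The Makespan

*Proof of (4).* Consider the first report and the later reports with $\Gamma>L$. Each of their replication times is more than twice the previous one, so they total at most $2M$. If $\Lambda$ is the sum of the caps over all epochs, then
$$\Lambda\le4M.\tag{6}$$

Let $F$ be the sum of the current cap $L$ over all failed checks. Let $S$ be the sum of $L$ over all short periods.

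Given the record, a check fails with probability
$$1-\frac{G_L(w)}{G_L(v)}\le\log\frac{G_L(v)}{G_L(w)}.$$
Within one slot and one epoch, the vector $v$ at each check is the vector $w$ at the preceding check. These logarithms therefore telescope. Their sum has the form $\log[G_L(w^t)/G_L(w^{t'})]$ with $t\le t'\le N$, which is at most $H$. Replacing failure indicators by their conditional probabilities gives
$$\mathbb EF\le m\,\mathbb E[\Lambda H].\tag{7}$$

Next, charge $2L/p$ to each failure in Step 3. A short period contains at least $p/2$ such failures, so it is charged at least $L$. At most $p$ slots are checked in Step 3 after report $t$. The conditional expected charge there is thus at most $2L\log[G_L(w^t)/G_L(w^{t+1})]$. Telescoping within each epoch gives
$$\mathbb ES\le2\,\mathbb E[\Lambda H].\tag{8}$$

The total processor time $mT$ divides into five parts.

1. Step 0 and the waits for due jobs with $\Gamma>L$ use at most $2mM$.
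2. Pool time spent counting down jobs that are reported is at most $W$.
3. Pool time spent on other jobs is at most $L$ per failed check and $mL$ per epoch. It totals at most $F+m\Lambda$.
4. Time in waiting slots during short or final periods is at most $8m(S+\Lambda)$, by Lemma 3.
5. Time in waiting slots during full periods is at most $8L(K+1)$ per preparation.

In part 5, the conditional mean at the start of a preparation is at most $32L$. The sum of $L$ over all preparations is at most $m\Lambda+F$. Adding the five parts and using (6)–(8), we obtain
$$
\begin{aligned}
m\,\mathbb ET&\le\mathbb EW+2m\,\mathbb EM+41m\,\mathbb E\Lambda+33\,\mathbb EF+8m\,\mathbb ES\\
&\le\mathbb EW+166m\,\mathbb EM+196m\,\mathbb E[MH].
\end{aligned}
$$
This proves (4). For an elimination rule, $H\le\log(k\rho)$. For one alternative with constant weight, $H=0$. ∎

**Remark 2.** For every $x>0$,
$$\mathbb EM\le x+\mathbb EN\max_i\mathbb E_i(\Gamma-x)^+,\qquad \mathbb EW\ge\mathbb EN\min_i\mathbb E_i\Gamma .$$
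Fix $m$, $k$ and replication-time laws with finite means. By (5), the speedup $\mathbb EW/\mathbb ET$ of an elimination rule tends to $m$ as $\mathbb EN\to\infty$.

If also $\mathbb E_ie^{\Gamma/\kappa}\le2$ for all $i$, Jensen's inequality gives $\mathbb EM\le\kappa\log(2\,\mathbb EN)$. With $\rho$ and $\kappa/\min_i\mathbb E_i\Gamma$ bounded, the speedup is then $(1-o(1))m$ whenever $m\log(2k)\log(2\,\mathbb EN)=o(\mathbb EN)$.

## 4. An Exact Parallel Selection Procedure

Theorem 2 reduces the validity of a parallel procedure to that of a single-processor rule. We apply it to the elimination boundary of APS. The argument follows Paulson (1964), Kim and Nelson (2001) and, for unequal sample sizes, Hong (2006).

**Procedure 2 (Exact Parallel Selection (EPS) Procedure).**

*Step 0. Setup.* For $k\ge2$ alternatives, choose $\alpha\in(0,1)$, an indifference-zone parameter $\delta>0$, and $n_0\ge2$. Let $f=n_0-1$ and
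$$a=\frac f2\left[\left(\frac{2(k-1)}{\alpha}\right)^{2/f}-1\right].$$

*Step 1. Sampling.* Run ED with weight 1 on every survivor. For each alternative, keep the number $n_i$ of reported outputs, their mean $\bar Y_i$, and the sample variance $S_i^2$ of the first $n_0$ of them.

*Step 2. Elimination.* After each report, eliminate every survivor $i$ for which some survivor $j$ satisfies $n_i,n_j\ge n_0$ and
$$\bar Y_i-\bar Y_j<\min\left\{0,\ \frac\delta2-\frac a\delta\left(\frac{S_i^2}{n_i}+\frac{S_j^2}{n_j}\right)\right\}.$$

*Step 3. Stopping Rule.* When one alternative remains, select it.

**Theorem 3.** *Suppose that the outputs of alternative $i$ are normal with unknown mean $\mu_i$ and unknown variance $\sigma_i^2>0$, and that $\mu_1-\mu_j\ge\delta$ for all $j\ne1$. Whatever the dependence between outputs and replication times, EPS selects alternative 1 with probability at least $1-\alpha$. If the mean replication times are finite, its makespan satisfies (5).*

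*Proof.* By Theorem 2, it suffices to analyze the rule on one processor. Generate its labels from an i.i.d. uniform sequence on $\{1,\dots,k\}$, skipping eliminated alternatives. Take the outputs from independent streams, one for each alternative. Once every survivor has at least $\max\{n_0,4a\max_iS_i^2/\delta^2\}$ outputs, all thresholds are zero. The rule therefore stops almost surely.

Fix $j\ne1$, and condition on the full label sequence and on $S_1^2,S_j^2$. While alternatives 1 and $j$ both survive, $(n_1,n_j)$ follows a fixed nondecreasing path. Sample means based on at least $n_0$ outputs are independent of the first-stage variances.

Along the part of this path where $n_1,n_j\ge n_0$, put
$$\tau=\left(\frac{\sigma_1^2}{n_1}+\frac{\sigma_j^2}{n_j}\right)^{-1},\qquad Z=\tau(\bar Y_1-\bar Y_j).$$
At two points with $\tau\le\tau'$, the differences of sample means have covariance $1/\tau'$, so $\mathrm{Cov}(Z,Z')=\tau$. Thus $Z$ is distributed as a Brownian motion with drift $\mu_1-\mu_j$, observed at the times $\tau$.

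Let $\psi=\min\{S_1^2/\sigma_1^2,\,S_j^2/\sigma_j^2\}$. If $j$ eliminates 1, then $Z-\delta\tau/2<-a\psi/\delta$ at some point of the path. A Brownian motion with drift at least $\delta/2$ ever falls below $-x$ with probability at most $e^{-\delta x}$. Since $fS_i^2/\sigma_i^2$ is chi-squared with $f$ degrees of freedom,
$$\mathbb P\{j\text{ eliminates }1\}\le\mathbb Ee^{-a\psi}\le2(1+2a/f)^{-f/2}=\frac{\alpha}{k-1}.$$
Summing over $j$ completes the proof. ∎

**Remark 3.** Like APS, EPS stores a fixed number of sums per alternative. Its constant $a$ depends on neither $m$ nor the replication times, so parallel execution does not widen its boundary.

## 5. A Lower Bound for Finite Buffers

By (1), ED is within a constant factor of every exact scheme when $k=1$. For large $n$, however, the term $n\gamma/m$ dominates, and (1) does not say whether the additional term $\mathbb EM_n$ is needed. We now show that it is needed for each individual unbounded law.

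The schemes in this section may know the law and the value of $n$. They may also suspend and resume replications, a suspended replication being outstanding.

**Theorem 4.** *Let $k=1$, $m\ge2$ and $B<\infty$. Suppose that $\Gamma$ is unbounded and has finite mean $\gamma$, and choose $s>0$ with $\mathbb P\{\Gamma>s\}\ge1/2$. For all sufficiently large $n$, every scheme with buffer $B$ whose first $n$ reported replication times are i.i.d. copies of $\Gamma$ satisfies*
$$\mathbb ET_n\ge\frac{n\gamma}{m}+\frac{s}{50\gamma}\,\mathbb EM_n .$$

The idea is that, on average, the replications left unreported must form a fair sample. A scheme that keeps reporting while long replications run must therefore discard many shorter ones. A scheme that stops reporting fills its buffer. Both choices lose processor time.

### 5.1. A Conservation Law

Stop the scheme at $T_n$ and put $b=m+B$. The *lost time*
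$$\Delta=mT_n-\sum_{t=1}^n\Gamma_t$$
is the processor time not spent running reported replications. Its mean is $\lambda=m\,\mathbb ET_n-n\gamma$, which we may assume is finite.

To break ties, give every replication an independent uniform tag that the scheme does not see. The *value* of a replication is its time together with its tag. The reported values are i.i.d.

A replication *matures* when it has run for time $s$ without finishing. Let $\nu$ be the law of a value given $\Gamma>s$. We may generate the values of mature replications from an i.i.d. $\nu$ sequence in order of maturing, with simultaneous events taken in a fixed order. Whether the $g$th maturing occurs before a given report is then determined before the $g$th value is drawn.

Let $Q$ be the number of mature replications that are discarded. Each has used at least time $s$, so
$$\beta:=b+\mathbb EQ\le b+\lambda/s.\tag{9}$$

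**Lemma 4 (Unreported Replications).** *Fix $t\le n$, and consider the replications that have matured by report $t$ but are not among the first $t$ reports. For every function $\phi\ge0$, the expected sum of $\phi$ over their values is at most $\beta\int\phi\,d\nu$.*

*Proof.* By monotone convergence, we may take $\phi$ bounded. Let $V_t\le t+Q+b$ be the number of replications that have matured by report $t$. By Wald's identity, the expected sum of $\phi$ over all of them is $\mathbb EV_t\int\phi\,d\nu$. The expected sum over those among the first $t$ reports is $t\,\mathbb P\{\Gamma>s\}\int\phi\,d\nu$.

The difference is a multiple of $\int\phi\,d\nu$, and the coefficient does not depend on $\phi$. Taking $\phi=1$ shows that this coefficient is the expected number of unreported mature replications, which is at most $\beta$. ∎

For a set $C$ of values, count the mature replications with values in $C$ that are outstanding just after report $t$. Let $R(C)$ be the sum of these counts over $t\le n$. Lemma 4 gives
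$$\mathbb ER(C)\le n\beta\,\nu(C).\tag{10}$$

### 5.2. The Cost of the First Long Replication

*Proof of Theorem 4.* Let $A$ be the set of largest values that has probability exactly $1/n$, and let $q$ be its threshold on the replication time. Put $\ell=\mathbb E[\Gamma\mid A]$. Then
$$\mathbb EM_n\le q+n\,\mathbb E(\Gamma-q)^+=\ell .$$
Because $\Gamma$ is unbounded and integrable, $\ell\to\infty$ and $\ell=o(n)$. For large $n$ we have $q>s$, and $\nu(A)\le2/n$. Also $s\le2\gamma$ and $\int\Gamma\,d\nu\le2\gamma$.

If $\lambda>m\ell$, the theorem holds. Assume otherwise, so that $\beta=O(\ell)=o(n)$ by (9). All asymptotic estimates below are uniform over such schemes. By (10), $\mathbb ER(A)\le2\beta$.

Let $\zeta$ be the first replication to mature with a value in $A$. Let $E_0$ be the event that $\zeta$ exists, and let $E_1$ be the event that it is reported. The event $E_0$ occurs if some report lies in $A$, so $\mathbb P(E_0)\ge1-e^{-1}$. The construction of values in order of maturing gives $\mathbb E[\Gamma_\zeta;E_0]=\ell\,\mathbb P(E_0)$. Lemma 4 with $\phi=\Gamma\mathbf 1_A$ gives $\mathbb E[\Gamma_\zeta;E_0\setminus E_1]\le2\beta\ell/n=o(\ell)$. Therefore
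$$\mathbb E[\Gamma_\zeta-s;\,E_1]\ge(1-e^{-1})\ell-o(\ell).\tag{11}$$

The *life* of $\zeta$ is the interval from its maturing until it is reported or discarded, or the scheme stops. On $E_1$, let $U$ be the total replication time of the other reported replications that are outstanding at some moment of this life. Set $U=0$ outside $E_1$. While the mature $\zeta$ runs, each other processor either loses time or works on one of these replications. Hence
$$\Delta\ge(m-1)(\Gamma_\zeta-s)\mathbf 1_{E_1}-U.\tag{12}$$

We bound $\mathbb EU$ by dividing these replications into three groups.

*Replications with $\Gamma\le s$.* Each is reported during the life of $\zeta$ or is outstanding at its end. There are at most $R(A)+b$ of them, so they contribute at most $s(2\beta+b)\le6\gamma\beta$.

*Replications that mature during the life of $\zeta$.* Count all of them, whether or not they are ever reported. Each is reported during the life, is discarded, or is outstanding at its end. There are at most $R(A)+Q+b$ of them, which has mean at most $3\beta$. Membership in this group is determined before a replication's value is drawn. By Wald's identity, the group contributes at most $3\beta\int\Gamma\,d\nu\le6\gamma\beta$.

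*Replications that matured before $\zeta$.* There are at most $b$ of them, and each has $\Gamma\le q\le\ell$. Fix $\varepsilon>0$ and let $C=\{\Gamma>\varepsilon\ell\}$. Let $E_2$ be the event that an earlier mature replication with a value in $C$ is outstanding when $\zeta$ matures. The group contributes at most $b\ell\,(\varepsilon+\mathbb P(E_2))$.

To bound $\mathbb P(E_2)$, let $\Xi$ count the pairs $(g,g')$ such that $g$ has a value in $C$, matures before $g'$, and is outstanding when $g'$ matures. The value of $g'$ is drawn afresh, so $\mathbb P(E_2)\le\nu(A)\,\mathbb E\Xi$. In each pair, one of three things happens:

- $g'$ is reported while $g$ is outstanding. There are at most $R(C)$ such pairs.
- $g'$ is discarded while $g$ is outstanding. There are at most $bQ$ such pairs.
- $g'$ is still outstanding when $g$ leaves or the scheme stops. There are at most $b$ such pairs for each $g$.

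The expected number of mature replications with values in $C$ is at most $(n+\beta)\nu(C)$. Using (10),
$$\mathbb P(E_2)\le\frac2n\Bigl[n\beta\,\nu(C)+b\beta+b(n+\beta)\nu(C)\Bigr].$$
This tends to zero, because $\beta=O(\ell)=o(n)$ and $\ell\,\mathbb P\{\Gamma>\varepsilon\ell\}\to0$. Since $\varepsilon$ is arbitrary, the third group contributes $o(\ell)$.

Thus $\mathbb EU\le12\gamma\beta+o(\ell)$. Combining this with (9), (11) and (12) gives
$$\left(1+\frac{12\gamma}{s}\right)\lambda\ge(m-1)(1-e^{-1})\ell-o(\ell).$$
The left side is at most $14\gamma\lambda/s$. For large $n$, the right side is at least $0.3\,m\ell$. Hence $\lambda/m\ge s\ell/(50\gamma)\ge s\,\mathbb EM_n/(50\gamma)$. ∎

**Remark 4.** Fix $m\ge2$, a finite buffer, and an unbounded replication-time law with finite mean. By Theorems 2 and 4, the least expected time to deliver $n$ exactly i.i.d. pairs $(X,\Gamma)$ is
$$\frac{n\gamma}{m}+\Theta(\mathbb EM_n)\qquad\text{as }n\to\infty,$$
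and ED attains this order with no buffer. The excess is of order $\log n$ for exponential times and $n^{1/\theta}$ for Pareto times with index $\theta>1$.

## 6. Conclusions and Future Work

When alternatives are sampled at random, dependence between outputs and replication times does not force a fully sequential procedure to reorder its observations or to give up finite-sample validity. Identical processors in equilibrium return i.i.d. observations. A capped version of that equilibrium can be created without knowing the distributions and maintained through eliminations. For a single alternative with unbounded replication times of finite mean, the time this costs has the best order possible under any fixed finite buffer.

Several questions remain. First, ED relies on a random input sequence, and we make no claim about the round-robin sequence used by APS. Second, its exactness, unlike that of VF, depends on identical processors and negligible communication time, so an extension to networks would be valuable. Third, we have not shown that the factor $\log(k\rho)$ in (5) is necessary. Finally, the constant 200 comes from coarse accounting, and we have not measured the overhead numerically.

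## References

Asmussen S, Glynn PW, Thorisson H (1992) Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simulation* 2(2):130–157.

Avci H, Nelson BL, Song E, Wächter A (2023) Using cache or credit for parallel ranking and selection. *ACM Trans. Model. Comput. Simulation* 33(4).

Baccelli F, Gelenbe E, Plateau B (1984) An end-to-end approach to the resequencing problem. *J. ACM* 31(3):474–485.

Burke PJ (1956) The output of a queuing system. *Oper. Res.* 4(6):699–704.

Glynn PW, Heidelberger P (1991) Analysis of parallel replicated simulations under a completion time constraint. *ACM Trans. Model. Comput. Simulation* 1(1):3–23.

Graham RL (1966) Bounds for certain multiprocessing anomalies. *Bell System Tech. J.* 45(9):1563–1581.

Heidelberger P (1988) Discrete event simulations and parallel processing: Statistical properties. *SIAM J. Sci. Statist. Comput.* 9(6):1114–1132.

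Hong LJ (2006) Fully sequential indifference-zone selection procedures with variance-dependent sampling. *Naval Res. Logist.* 53:464–476.

Hong LJ, Fan W, Luo J (2021) Review on ranking and selection: A new perspective. *Frontiers Engrg. Management* 8(3):321–343.

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley, Chichester, UK).

Kim S-H, Nelson BL (2001) A fully sequential procedure for indifference-zone selection in simulation. *ACM Trans. Model. Comput. Simulation* 11:251–273.

Luo J, Hong LJ, Nelson BL, Wu Y (2015) Fully sequential procedures for large-scale ranking-and-selection problems in parallel computing environments. *Oper. Res.* 63(5):1177–1194.

Mirasol NM (1963) The output of an M/G/∞ queuing system is Poisson. *Oper. Res.* 11(2):282–284.

Murray LM, Singh SS, Lee A (2021) Anytime Monte Carlo. *Data-Centric Engrg.* 2:e7.

Ni EC, Ciocan DF, Henderson SG, Hunter SR (2017) Efficient ranking and selection in parallel computing environments. *Oper. Res.* 65(3):821–836.

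Ni EC, Hunter SR, Henderson SG (2013) Ranking and selection in a high performance computing environment. *Proc. 2013 Winter Simulation Conf.*, 833–845.

Paulson E (1964) A sequential procedure for selecting the population with the largest mean from $k$ normal populations. *Ann. Math. Statist.* 35:174–180.

Thorisson H (2000) *Coupling, Stationarity, and Regeneration* (Springer, New York).

Vaucher JG (1977) On the distribution of event times for the notices in a simulation event list. *INFOR* 15(2):171–182.

Wang G, Blanchet J, Glynn PW (2024) When are unbiased Monte Carlo estimators more preferable than biased ones? Preprint, arXiv:2404.01431.

Zhong Y, Hong LJ (2022) Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Oper. Res.* 70(1):432–453.
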